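# Beyond Poisson Matching: Multi-Draft Speculative Sampling via the Cycle Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drafter-invariant speculative sampling couples a target token to $B$ drafts through shared randomness alone. In the strongest known schemes the target takes the first arrival of a Poisson process. We show that this choice is far from optimal for accurate drafters, and let the target choose among $m$ arrivals by the cycle lemma. The resulting acceptance bound contains the main theorem of Liu, Wan, Gao and Gündüz as the case $m=1$. For all pairs at total variation distance $\delta$, it is within $O(\delta^{3/2}+\delta B^{-1/3})$ of the optimum with communication, whereas the first-arrival schemes can lose $\delta/e$. If $(1-u)Q\le P\le bQ$, a variant with $\lfloor b\rfloor+3$ drafts lowers the worst-case rejection probability from order $u$ to $u^{2-o(1)}$, and more drafts give any power of $u$. A converse for all schemes shows that the exponent $2$ is optimal for $b\ge20$.

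## 1 Introduction

Speculative sampling accelerates a large language model by having a cheap drafter propose tokens that the target model checks in parallel [2, 3]. When the two models interact only through shared randomness, the emitted text does not depend on the drafter [4] and can be tied to a watermark key. Liu et al. [1] build a multi-draft scheme of this kind, MPFR, from a Poisson process. For a target $P=(p_i)$, a drafter $Q=(q_i)$ and $B$ drafts, their main theorem states
$$\mathbf P(\mathrm{accept})\ge 1-\sum_i p_i\Big(\frac{p_i}{p_i+q_i}\Big)^B. \tag{1}$$

For every fixed $B$, the rejection probability of MPFR can be proportional to the total variation distance. This happens even on pairs where a coupling built from both distributions never rejects. Is this loss forced by the absence of communication?

We show that it is not. Our contributions are the following.

- **A more general acceptance bound.** We give a sampler with an exact target law and i.i.d. drafts whose guarantee contains (1) and its refinement in [1] (Theorem 5.1). With many drafts and an accurate drafter, it matches the optimum with communication to first order, on all pairs (Theorem 5.2).
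- **Superlinear decay of rejections.** For $(1-u)Q\le P\le bQ$, we reduce the rejection probability from order $u$ to any prescribed power of $u$ (Theorem 5.3).
- **A converse.** We prove a lower bound for every scheme without communication (Theorem 5.4). For large $b$, it shows that the optimal power is of order $B/b$.

## 2 Related Works

**Coupling without communication.** With one draft, the agreement probability $(1-\delta)/(1+\delta)$ is worst-case optimal [5, 6], and the Gumbel coupling is Pareto optimal [7]. Rowan et al. [8] gave a list version. Their bound was improved in [1] using the Poisson matching lemma [9]. Gumbel top-$B$ sampling [10] draws the drafts without replacement, and Yi et al. [11] recently computed its exact acceptance probability. In all of these multi-draft schemes the target token wins an exponential race. The optimum with communication, for drafts with prescribed marginals, is due to Phan et al. [12].

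**Cycle lemma.** Our tools are the cycle lemma [13], the ballot theorem [14] and parking functions [15, 16]. Two earlier ideas are close to our selection rules. Angel et al. [17] delete points from a Poisson process deterministically while keeping the remainder uniform. Mirzakhani and Vondrák [18] and Papaz and Jojić [19] construct Sperner labelings in which raising one coordinate produces few labels. Those labelings suggested the use of an extremal partial sum here.

**Notations.** The vocabulary $\mathcal V$ is finite, logarithms are natural, and $\delta=\|P-Q\|_{\rm TV}$. For $p_i>0$ put
$$\rho_i=\frac{p_i}{q_i},\qquad \alpha_i=\sum_j(\rho_iq_j-p_j)_+\le\rho_i,$$
with $\rho_i=\alpha_i=\infty$ if $q_i=0$. The variables $\Gamma_m,\Gamma'_n$ are independent Gamma variables with shapes $m,n$ and scale $1$.

## 3 List Coupling without Communication

**Definition 3.1.** A *scheme* on $\mathcal V$ consists of shared randomness $\mathcal R$, a token $Y=f(P,\mathcal R)$ with law $P$, and a list $\mathcal L(Q,\mathcal R)$ of at most $B$ tokens. It *accepts* if $Y\in\mathcal L$ and *rejects* otherwise.

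If every draft has law $Q$, then token $i$ is listed with probability at most $Bq_i$. So, even with communication,
$$\mathbf P(\mathrm{reject})\ge H_B:=\sum_i(p_i-Bq_i)_+. \tag{2}$$
With communication and dependent drafts, equality is attainable [12, Theorem 2.2].

Let $\Pi$ be a Poisson process on $\mathcal V\times\mathbb R_+$ whose intensity $\nu$ is counting measure times Lebesgue measure. The point $(i,g)$ has *token* $i$, *$P$-time* $g/p_i$ and *$Q$-time* $g/q_i$. We use two standard facts [20].

- *Mapping theorem.* The finite $P$-times form a rate-one Poisson process. Their tokens are i.i.d. with law $P$ and independent of the times. The same holds for $Q$.
- *Mecke equation.* For $h\ge0$, $\ \mathbf E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbf E\,h(x,\Pi+x)\,\nu(dx)$.

MPFR outputs the first token in $P$-order and drafts the first $B$ tokens in $Q$-order. Suppose the first point has token $i$ and $P$-time $t$. Then a $\mathrm{Poi}(\alpha_it)$ number of points precede it in $Q$-order, and none of them has token $i$. Averaging over $t\sim\mathrm{Exp}(1)$ gives
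$$\mathbf P_{\rm MPFR}(\mathrm{reject})=\sum_ip_i\Big(\frac{\alpha_i}{1+\alpha_i}\Big)^B. \tag{3}$$
This is the refinement of (1) in [1, Theorem B.1]. Since it is an equality, any further improvement needs a different sampler.

## 4 Sampling via the Cycle Lemma

**Core idea.** In MPFR, every early point in $Q$-order could be the target's choice. We attach random labels to the points and let the target choose by label among its first $m$ points. An accurate drafter knows most of these $m$ points. This lets it rule out most later points, so its $B$ drafts reach much further into the process.

Give each point of $\Pi$ an independent uniform *label* on the circle $\mathbb R/m\mathbb Z$. Let $F$ be a set of fewer than $m$ labels. Call $z$ *free for $F$* if, for every $j\le|F|$, the $j$-th label of $F$ behind $z$ is at distance greater than $j$. We apply the same word to points through their labels.

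**Lemma 4.1.**

1. If $z$ is free for $F$, it is free for every subset of $F$.
2. A uniform $z$ is free for $F$ with probability $1-|F|/m$.
3. Among $m$ independent uniform labels, almost surely exactly one is free for the others.
4. Let $m\ge2$, and let $z$ and the $m-1$ labels of $F$ be independent and uniform. Resample one specified label of $F$. The probability that $z$ is free before but not after is at most $\gamma_m:=\sqrt{\pi m/2}\,/\,(m(m-1))$.

The proof is in Appendix A. Fix integers $1\le k\le m$ and $\ell\ge m-k$.

> **Algorithm 1 (cyclic Poisson sampling).**
>
> *Target.* The *pool* is the first $m$ points in $P$-order. The *leader* is the pool point that is free for the other $m-1$. Output its token $Y$.
>
> *Drafter.* The *base* is the first $m-k$ points in $Q$-order. A point of finite $Q$-time is a *candidate* if it is among the first $\ell$ in $Q$-order or is free for the base. Draft the tokens of the first $B$ candidates in $Q$-order.

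**Proposition 4.2.** In Algorithm 1, $Y\sim P$, the drafts are i.i.d. with law $Q$, and $Y$ is a function of $P$ and the labelled process alone.

*Proof.* Each party selects positions in its own order using only labels. By the mapping theorem, the tokens in that order are i.i.d. and independent of the labels. The target's rule does not involve $Q$. ∎

Generating an independent keyed process for each context, as in [1], therefore gives an unbiased keyed decoder whose text does not depend on the drafter. For $m=k=1$, Algorithm 1 is MPFR. Drafting the first $B$ *distinct* candidate tokens can only increase acceptance, and for $m=1$ this is Gumbel top-$B$ sampling.

## 5 Acceptance Guarantees

All proofs are in Appendix B. Assume $n:=B-\ell-m+1\ge1$, and define
$$\Psi(\alpha):=\mathbf E\Big(\frac{\Gamma_m}m-\frac{\Gamma'_n}{k\alpha}\Big)_+=\sigma^n\sum_{h=0}^{m-1}\Big(1-\frac hm\Big)\binom{n+h-1}{h}(1-\sigma)^h,\qquad \sigma=\frac{\alpha}{m/k+\alpha}, \tag{4}$$
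with $\Psi(0)=0$ and $\Psi(\infty)=1$. The function $\Psi$ is increasing.

**Theorem 5.1.** For all $P,Q$, Algorithm 1 satisfies
$$\mathbf P(\mathrm{accept})\ge1-\sum_ip_i\Psi(\alpha_i)-\varepsilon,$$
where:

- (a) $\varepsilon=0$ if $k=m$;
- (b) $\varepsilon\le4\sqrt m\,\delta^2+\frac1m\binom{\ell+1}{m-1}\delta^{\ell-m+1}$ if $\ell\ge m$;
- (c) $\varepsilon\le\binom m{k+1}u^{k+1}$ if $P\ge(1-u)Q$ with $0\le u<1$.

Taking $m=k=1$ and $\ell=0$ recovers the bound (3), and hence (1). In general the base $\alpha/(1+\alpha)$ of the exponential becomes $\alpha/(m/k+\alpha)$. The cost is an error $\varepsilon$ that is $O(\delta^2)$ for fixed parameters with $\ell>m$.

As $m$ grows, $\Gamma_m/m$ concentrates at $1$, and we approach the limit (2).

**Theorem 5.2.** Let $0<\delta_0\le1/4$ and $B\ge27$. Take $m=\lfloor\min\{1/\delta_0,\,B^{2/3}/2\}\rfloor$, $k=1$ and $\ell=2m$. For all $P,Q$ with $\delta\le\delta_0$,
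$$H_B\le\mathbf P(\mathrm{reject})\le H_B+11\,\delta\big(\sqrt{\delta_0}+B^{-1/3}\big).$$

Next let $\mathcal C(u,b)$ be the class of pairs with $(1-u)Q\le P\le bQ$. Here the target mixes the drafter with a component of weight $u$, and the drafter may underestimate a token by a factor of up to $b>1$. Define the minimax rejection probability
$$R(u,b,B):=\sup_{\mathcal V}\ \inf_{\text{schemes on }\mathcal V}\ \sup_{(P,Q)\in\mathcal C(u,b)}\mathbf P(\mathrm{reject}).$$

**Theorem 5.3.** Let $k\ge1$ be an integer. The following bounds are achieved with i.i.d. drafts.

- (a) For each $\gamma\in(0,1]$ there is $C=C(\gamma)$ such that, if $u\le1/e$, $b\ge C\log(1/u)$ and $B\ge(1+\gamma)kb$, then
$$R(u,b,B)\le\big(Cu\log(1/u)\big)^{k+1}.$$
- (b) Fix any $b>1$ and put $r=\lfloor b\rfloor+1$. If $B\ge(k+1)(rk+2)/2$, then as $u\to0$,
$$R(u,b,B)=O\big((u\log(1/u))^{k+1}\big).$$
For $k=1$ this needs only $B=\lfloor b\rfloor+3$ drafts.

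Part (a) uses Algorithm 1, and part (b) uses a slotted variant. The converse below places no restriction on the law of the list.

**Theorem 5.4.** For all $u\in(0,1)$, $b>1$ and integers $B,k\ge1$, with $s=B/b$,
$$R(u,b,B)\ge\frac{u^k}{k^2e^s}\Big(1-\frac{s^k}{k!}-ku-\frac{ke^s}b\Big).$$

**Corollary 5.5.** As $u\to0$:

- (a) for every fixed $b\ge20$, $\ R(u,b,\lfloor b\rfloor+3)=u^{2+o(1)}$;
- (b) for every fixed $s>1$ there is $C_s$ such that, for $b\ge C_s\log(1/u)$,
$$u^{\lceil es\rceil+o(1)}\le R(u,b,\lfloor sb\rfloor)\le u^{\lceil s\rceil-o(1)}.$$

## 6 Comparison with Existing Schemes

Split $\mathcal V=U\cup W$ with $Q(W)=u/(b-1+u)$. Let $P=(1-u)Q$ on $U$ and $P=bQ$ on $W$. This pair lies in $\mathcal C(u,b)$ and has $\delta=u(b-1)/(b-1+u)$. Since $\alpha_i=0$ on $U$ and $\alpha_i=b-1$ on $W$, (3) gives
$$\mathbf P_{\rm MPFR}(\mathrm{reject})=\delta\,(1-1/b)^{B-1}.$$
For $b=B$ this is at least $\delta/e$, although $H_B=0$.

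Gumbel top-$B$ sampling differs from MPFR only when a token repeats among the first $B$ points. That has probability at most $\binom B2\max_iq_i$, so it has the same rejection probability in the limit $\max_iq_i\to0$. The worst cases compare as follows.

| Quantity | MPFR and Gumbel top-$B$ | This paper | Lower bound |
|---|---|---|---|
| Rejection minus $H_B$, at distance $\delta$ | $\ge\delta/e$ | $O(\delta^{3/2}+\delta B^{-1/3})$ | $0$ for drafts of law $Q$ |
| Rejection in Corollary 5.5(a) | $\Omega(u)$ | $u^{2-o(1)}$ | $\Omega(u^2)$ |
| Rejection in Corollary 5.5(b) | $\Omega(u)$ | $u^{\lceil s\rceil-o(1)}$ | $\Omega(u^{\lceil es\rceil})$ |

For a numerical instance, take the pair above with $u=10^{-4}$, $b=16$ and $B=64$. MPFR rejects with probability about $1.7\times10^{-6}$. With $(m,k,\ell)=(4,1,3)$, Theorem 5.1(c) gives at most $7.6\times10^{-8}$.

### Concluding Remarks and Limitations

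With several drafts, the first Poisson arrival is not the best target sample, and the first-order loss of Poisson matching can be removed.

Our guarantees are token-level and we report no experiments. The gains require an accurate drafter, and a fixed $m>1$ does not improve on MPFR for every pair. The keyed decoder is unbiased, but its token need not be the first arrival, so the detection guarantee used in [1] does not transfer. The slotted variant scans $\mathrm{poly}(1/u)$ blocks in expectation. Closing the factor $e$ between the exponents in Corollary 5.5(b) remains open.

## A More on Free Labels: Proof of Lemma 4.1

**Parts 1 and 2.** Extend $F$ periodically to $\mathbb R$. Then $z$ is free exactly when $|F\cap[z-t,z)|<t$ for all $t>0$. This gives part 1.

Let $h$ have slope $1$ and a downward unit jump at each label. Apart from finitely many points per period, $z$ is free exactly when $h(z)$ exceeds all earlier values. The running supremum of $h$ is continuous, with slope $1$ on the free set and slope $0$ elsewhere. It gains $m-|F|$ per period, which is therefore the length of the free set.

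**Part 3.** Lift the labels to an increasing sequence with $z_{j+m}=z_j+m$. Then $z_j$ is free for the others exactly when $z_j-z_{j-a}>a$ for $1\le a<m$. This says that $j$ is the strict maximizer of $z_j-j$ over a period. Ties have probability zero.

**Part 4.** Put $z=0$ and view the labels in $(0,m)$. Then $z$ is free exactly when at least $j$ labels lie below $j$, for each $1\le j\le m-1$. Equivalently, their ceilings form a parking function. There are $a^{a-2}$ parking functions of length $a-1$ [15].

Fix the $m-2$ labels that are not resampled, and let $N(j)$ count those below $j$. If $N(j)<j-1$ for some $j\le m-1$, then $z$ is never free. Otherwise let $a\le m-1$ be the first index with $N(a)=a-1$. Then $z$ is free exactly when the remaining label lies in $(0,a)$.

As in [16], the value $a$ occurs exactly when $a-1$ of the fixed ceilings form a parking function and the other $m-1-a$, reduced by $a$, form another. The required probability is thus
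$$\sum_{a=1}^{m-1}\binom{m-2}{a-1}\frac{a^{a-2}(m-a)^{m-a-2}}{m^{m-2}}\cdot\frac am\cdot\frac{m-a}m=\frac1{m(m-1)}\sum_{a=1}^{m-1}\binom ma\frac{a^a(m-a)^{m-a}}{m^m}.$$
By Stirling's bounds, each term of the last sum is at most $\sqrt{m/(2\pi a(m-a))}$. By convexity, $\sum_a(a(m-a))^{-1/2}\le\int_0^m(x(m-x))^{-1/2}dx=\pi$. This gives $\gamma_m$. ∎

## B Theoretical Guarantees

### B.1 Proof of Theorem 5.1

Let $T_j$ and $T'_j$ be the $j$-th $P$-time and $Q$-time of $\Pi$. Let $F$ and $F'$ be its first $m-1$ points in $P$-order and in $Q$-order.

Add a point $x$ with token $i$, $P$-time $t$ and an independent uniform label $z$. Its $Q$-time is $\rho_it$. It is the leader of $\Pi+x$ exactly when $t<T_m$ and $z$ is free for $F$. By the Mecke equation, the leader has a given property with probability
$$\sum_ip_i\int_0^\infty\mathbf P\big(t<T_m,\ z\text{ is free for }F,\ x\text{ has the property in }\Pi+x\big)\,dt. \tag{5}$$

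A rejection requires one of three events.

- $q_Y=0$. Each such token contributes $p_i=p_i\Psi(\infty)$.
- The leader is a candidate, but $B$ other candidates precede it.
- $q_Y>0$ and the leader is not a candidate. Let $\varepsilon$ be the probability of this event.

**The second event.** Suppose $x$ is the leader and $B$ candidates precede it. Since $B>\ell$, the first $\ell$ points in $Q$-order and the base are the same in $\Pi+x$ as in $\Pi$. At least $B-\ell-(m-1)=n$ of the preceding candidates lie neither among these $\ell$ points nor in $F$. They are free for the base, and they are counted by
$$N_t:=\#\{\text{points of }\Pi\text{ with }P\text{-time}>t\text{ and }Q\text{-time}<\rho_it\}.$$

Given the unlabelled process and the base labels, points outside the base are free for it independently with probability $k/m$. The count $N_t$ is $\mathrm{Poi}(\alpha_it)$. It is independent of $\{t<T_m\}$, which depends only on points of $P$-time at most $t$. Given $\Pi$, the label $z$ is free for $F$ with probability $1/m$. So token $i$ contributes at most $p_i$ times
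$$\frac1m\int_0^\infty\mathbf P(\Gamma_m>t)\,\mathbf P\big(\mathrm{Poi}(k\alpha_it/m)\ge n\big)\,dt=\int_0^\infty\mathbf P\Big(\frac{\Gamma'_n}{k\alpha_i}\le y<\frac{\Gamma_m}m\Big)dy=\Psi(\alpha_i). \tag{6}$$

To obtain the closed form in (4), run independent Poisson processes of rates $1$ and $k\alpha/m$. The first has exactly $h$ arrivals before the $n$-th arrival of the second with probability $\binom{n+h-1}h\sigma^n(1-\sigma)^h$. For $h<m$, its $m$-th arrival then takes a further expected time $m-h$.

**Part (a).** If $k=m$, the base is empty and every point of finite $Q$-time is a candidate.

**Part (c).** If the base is contained in the pool, the leader is either in the base or free for it, by Lemma 4.1(1). So the third event requires that the base is not contained in the pool.

Since $P\ge(1-u)Q$, every point of $Q$-time below $(1-u)T_{m+1}$ is in the pool. These points form an initial segment of the $Q$-order. Given $T_{m+1}$, the pool consists of $m$ independent points with token law $P$ and uniform $P$-times. Each belongs to the segment with probability $\sum_ip_i(1-u)/\rho_i=1-u$. The segment contains the base unless more than $k$ pool points miss it. This has probability at most $\binom m{k+1}u^{k+1}$.

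**Part (b).** By (a), assume $m\ge2$. For $T,T'\ge0$,
$$\sum_ip_i\int_0^T\mathbf 1\{\rho_it>T'\}\,dt=\sum_i(p_iT-q_iT')_+\le\delta T+(T-T')_+. \tag{7}$$

If $x$ is the leader but not a candidate, then $\rho_it>T'_\ell$. Also $z$ is free for $F$ but not for $F'$, since $F'$ contains the base. Let $D=|F\setminus F'|$, and turn $F$ into $F'$ by $D$ exchanges. Given the unlabelled process, Lemma 4.1 bounds the probability of this label event by $\min\{1/m,\gamma_mD\}$. Hence (5) and (7) give
$$\varepsilon\le\gamma_m\delta\,\mathbf E[DT_m]+\tfrac1m\,\mathbf E(T_m-T'_\ell)_+. \tag{8}$$

Write $T=T_{m-1}$ and $T'=T'_{m-1}$. An added point is counted by $D$ exactly when $t<T$ and $\rho_it>T'$. In that case the $m$-th $P$-time becomes $T$. By the Mecke equation and (7),
$$\mathbf E[DT_m]\le\delta\,\mathbf ET^2+\mathbf E[T(T-T')_+].$$
Let $T^\circ$ be the $(m-1)$-th smallest value of $g/\max(p_i,q_i)$ over the points $(i,g)$. These values form a Poisson process of rate $1+\delta$, and $T^\circ\le\min(T,T')$. So $T(T-T')_+\le T^2-(T^\circ)^2$, whose mean is
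$$m(m-1)\big(1-(1+\delta)^{-2}\big)\le2\delta\, m(m-1).$$
Thus $\mathbf E[DT_m]\le3\delta\, m(m-1)$, and the first term of (8) is at most $3\sqrt{\pi m/2}\,\delta^2\le4\sqrt m\,\delta^2$.

For the second term, put $d=\ell-m+1$. If $T'_\ell\le t<T_m$, then at least $d$ points have $Q$-time at most $t$ and $P$-time above $t$. Their number is $\mathrm{Poi}(\delta t)$ and is independent of $\{t<T_m\}$. Therefore
$$\mathbf E(T_m-T'_\ell)_+\le\int_0^\infty\mathbf P(\Gamma_m>t)\frac{(\delta t)^d}{d!}\,dt=\frac{\delta^d\,\mathbf E\Gamma_m^{d+1}}{(d+1)!}=\binom{\ell+1}{m-1}\delta^d.\qquad∎$$

### B.2 Proof of Theorem 5.2

The lower bound is (2). The parameters satisfy $m\ge4$, $B\ge6m$ and $n=B-3m+1\ge m$. Put $X=\Gamma_m/m$ and $\eta=m^{-1/2}+3m/B$. We claim that
$$\Psi(\alpha)\le(1-B/\alpha)_++\eta\min(\alpha,1). \tag{9}$$

For $\alpha\ge B$,
$$\Psi(\alpha)-\Big(1-\frac B\alpha\Big)\le\mathbf E(X-1)_++\frac{\mathbf E(B-\Gamma'_n)_+}B\le\frac1{2\sqrt m}+\frac{3m+\sqrt B/2}B\le\eta.$$
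For $1\le\alpha\le B$, use $\Psi(\alpha)\le\Psi(B)\le\eta$. For $\alpha\le1$, Markov's inequality in (6) gives $\Psi(\alpha)\le\alpha\,\mathbf EX^2/(2n)\le\alpha/n\le\eta\alpha$. This proves (9).

Since $\alpha_i\le\delta+(\rho_i-1)_+$, we have $\min(\alpha_i,1)\le\delta+2(1-1/\rho_i)_+$. Hence $\sum_ip_i\min(\alpha_i,1)\le3\delta$. Using also $\alpha_i\le\rho_i$, (9) gives
$$\sum_ip_i\Psi(\alpha_i)\le H_B+3\eta\delta.$$

Next, $\frac1m\binom{2m+1}{m-1}\le4^{m-1}$ and $\delta\le1/4$, so Theorem 5.1(b) gives $\varepsilon\le5\sqrt m\,\delta^2$. The excess over $H_B$ is thus at most
$$\delta\Big(\frac3{\sqrt m}+\frac{9m}B+5\delta\sqrt m\Big).$$
Finally, $m^{-1/2}\le\sqrt{2\delta_0}+2B^{-1/3}$, $\ m/B\le B^{-1/3}/2$ and $\delta\sqrt m\le\sqrt{\delta_0}$. ∎

### B.3 Proof of Theorem 5.3(a)

Put $L=\log(1/u)\ge1$ and $z=1+\gamma/3$. By Chernoff's bound there is $c=c(\gamma)\in(0,1]$ such that
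$$\mathbf E(\Gamma_m/m-z)_+\le c^{-1}e^{-cm},\qquad \mathbf P(\Gamma'_n<zkb)\le e^{-ckb}\ \text{ if }n\ge(1+2\gamma/3)kb.$$
Take $m=\lceil2kL/c\rceil\le3kL/c$ and $\ell=m-k$. If $b\ge18L/(c\gamma)$, then $n\ge B-2m\ge(1+2\gamma/3)kb$. Since $\alpha_i\le b$,
$$\Psi(\alpha_i)\le\mathbf E(\Gamma_m/m-z)_++z\,\mathbf P(\Gamma'_n<zkb)\le(c^{-1}+2)\,u^{2k}.$$
Theorem 5.1(c) gives $\varepsilon\le(emu/(k+1))^{k+1}\le(3eLu/c)^{k+1}$. Adding the two bounds and using $2k\ge k+1$ proves the claim. ∎

### B.4 Proof of Theorem 5.3(b)

Fix $\beta\in(b,r)$, and fix $\lambda>0$ with $\lambda/(1+\lambda\beta)>1/r$. Let $u$ be so small that $b\le(1-u)\beta$.

**The scheme.** The shared randomness is an infinite sequence of *blocks*, each with $M$ *slots*. Each slot holds an independent copy of $\Pi$. A point $(i,g)$ has target height $v=(1-u)g/p_i$ and draft height $v'=g/q_i$. On $\mathcal C(u,b)$ we have $v\le v'\le\beta v$.

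Each party makes the following definitions using its own heights. A slot is *full* if it has a point of height at most $\lambda$. A block is *clean* if none of its slots has two points of height at most $\lambda\beta$. The *walk* of a block is
$$S_j=r\cdot\#\{\text{full slots among }1,\dots,j\}-j,\qquad0\le j\le M.$$
We write $S'$ for the drafter's walk. An index $j<M$ is a *record* if $S'_j<S'_a$ for all $a<j$.

- The target takes its first clean block and the first minimizer $j^*$ of $S$. If $j^*<M$, then slot $j^*+1$ is full, and the target outputs the token of its lowest point. Otherwise it outputs the token of the lowest point of slot $1$.
- For $h=0,\dots,k$, the drafter takes the last $r(k-h)+1$ records of its $(h+1)$-th clean block, or all records if there are fewer. For each such record $j$, it drafts the token of the lowest point of slot $j+1$.

This uses at most $(k+1)(rk+2)/2$ drafts, and we pad the list with independent samples from $Q$. Each party chooses distinct points using only its own heights, which are independent of the tokens. So $Y\sim P$ and the drafts are i.i.d. with law $Q$.

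**A sufficient condition for acceptance.** Call a point a *discrepancy* if $v\le\lambda<v'$ or $v\le\lambda\beta<v'$. Suppose that $j^*<M$, and that the drafter's first $k+1$ clean blocks contain at most $k$ discrepancies in total.

Every target-clean block is draft-clean. Every draft-clean block without a discrepancy is target-clean. So the target's block is the drafter's $(h+1)$-th clean block for some $h\le k$, and it contains at most $k-h$ discrepancies.

In this block $S-S'$ is nondecreasing, starts at $0$, and is at most $r(k-h)$. Since $j^*$ is the first minimizer of $S$,
$$S'_j>S'_{j^*}\ \text{ for }j<j^*,\qquad S'_j\ge S'_{j^*}-r(k-h)\ \text{ for }j>j^*.$$
Thus $j^*$ is a record. Record values are strictly decreasing integers, so at most $r(k-h)$ records follow it, and the drafter uses slot $j^*+1$.

The target's point has $v'\le\lambda\beta$. Because the block is draft-clean, it is the drafter's lowest point in that slot. The scheme therefore accepts.

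**Probability of the condition.** The slots of the drafter's clean blocks are independent, and each is conditioned on an event of probability at least $e^{-\lambda\beta}$. Without conditioning, the number of discrepancies in a slot is Poisson with mean at most $\lambda(1+\beta)u/(1-u)$. So a conditioned slot has at least $d\ge1$ discrepancies with probability at most $(Cu)^d$, where $C=C(b)$.

A union bound over multisets of $k+1$ slots shows that more than $k$ discrepancies occur with probability at most $((k+1)MCu)^{k+1}$.

In the target's block, the slots are independently full with probability $\lambda'/(1+\lambda'\beta)$, where $\lambda'=\lambda/(1-u)$. This is at least $\lambda/(1+\lambda\beta)>1/r$. The event $j^*=M$ implies $S_M<0$, so by Hoeffding's inequality it has probability at most $e^{-cM}$, with $c=c(b)>0$. Take $M=\lceil(k+1)c^{-1}\log(1/u)\rceil$. ∎

### B.5 Proof of Theorem 5.4

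We repeatedly lower the weight of the target's current choice. A drafter that rarely fails must list all the lowered tokens at once. A counting argument shows that it cannot always do so.

**A random instance.** Fix a scheme on $\mathcal V=\{1,\dots,N\}$. For $w\in\mathbb Z^N$ let $P_w(i)=b^{w_i}/Z_w$, where $Z_w$ normalizes. Abbreviate $f(w)=f(P_w,\mathcal R)$ and $\mathcal L(w)=\mathcal L(P_w,\mathcal R)$.

Draw $w$ from the product law $\mu(w)\propto b^{-\sum_iw_i}$ on $\Omega=\{0,\dots,K\}^N$. Let $\xi$ have i.i.d. Bernoulli$(u)$ coordinates, with $w,\xi,\mathcal R$ independent. Take $P=P_w$ and $Q=P_{w-\xi}$.

Then $p_i/q_i=b^{\xi_i}Z_{w-\xi}/Z_w$. The ratio $Z_{w-\xi}/Z_w$ is at most $1$, and it converges in probability to $1-u+u/b$ as $N\to\infty$. So $(P,Q)\in\mathcal C(u,b)$ with probability $1-o(1)$. Since $f(w)\sim P_w$, the law of large numbers also gives
$$\pi_N:=\mathbf P(w_{f(w)}=0)=\mathbf E\frac{\#\{i:w_i=0\}}{Z_w}\longrightarrow\frac1{K+1}.$$
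Neither quantity depends on the scheme. Let $\theta=\mathbf P(f(w)\notin\mathcal L(w-\xi))$ be the average rejection probability.

**Lowering the winners.** Set $w^0=w$, $\ x_j=f(w^{j-1})$ and $w^j=w^{j-1}-e_{x_j}$. Let $A_j$ be the event that $w^j\in\Omega$ and that $x_1,\dots,x_j$ are distinct members of $\mathcal L(w^j-\xi)$. The event $A_0$ always holds.

Fix $\xi$ and $\mathcal R$. If $A_j$ holds and $w^j=y$, then $w=y+\mathbf 1_J$ for a $j$-subset $J$ of $\mathcal L(y-\xi)$. There are at most $\binom Bj$ such subsets, and each has $\mu(y+\mathbf 1_J)\le b^{-j}\mu(y)$. Hence, for every measurable $E$,
$$\mathbf P\big(A_j,\ (w^j,\xi,\mathcal R)\in E\big)\le\frac{s^j}{j!}\,\mathbf P\big((w,\xi,\mathcal R)\in E\big). \tag{10}$$
In particular $\mathbf P(A_k)\le s^k/k!$. The factor in (10) is always at most $e^s$.

**The first failure.** If $A_k$ fails, let $j\le k$ be the first index for which $A_j$ fails. One of the following occurs.

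1. *Coordinate $x_j$ of $w^{j-1}$ is zero.* By (10) for $A_{j-1}$, this has probability at most $e^s\pi_N$ for each $j$.

2. *$x_j\in\{x_1,\dots,x_{j-1}\}$.* In the count behind (10), with $y=w^{j-1}$, the set $J$ must now contain $f(y)$. The probability is at most $\binom B{j-2}b^{-(j-1)}\le e^s/b$ for each $j\ge2$.

3. *$\xi_{x_h}=1$ for some $h\le k$.* The tokens $x_h$ are independent of $\xi$, so this has probability at most $ku$.

4. *For some $h\le j$, the tokens $x_h,\dots,x_j$ are distinct, $\xi$ vanishes on them, and $x_h\notin\mathcal L(w^j-\xi)$.*

In case 4, $A_{h-1}$ holds and $(w^{h-1},\xi,\mathcal R)\in E$. Here $E$ is the set of triples $(w,\xi,\mathcal R)$ for which:

- the first $j-h+1$ tokens lowered from $w$ are distinct, forming a set $J$;
- $\xi$ vanishes on $J$;
- $f(w)\notin\mathcal L(w-\mathbf 1_J-\xi)$.

The set $J$ is determined by $(w,\mathcal R)$. The law of $\xi+\mathbf 1_J$ given $\xi_J\equiv0$ equals the law of $\xi$ given $\xi_J\equiv1$. The event $\xi_J\equiv1$ has probability at least $u^k$. So $\mathbf P((w,\xi,\mathcal R)\in E)\le u^{-k}\theta$. By (10), case 4 has probability at most $e^su^{-k}\theta$ for each pair $(h,j)$.

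Summing the four cases,
$$1-\frac{s^k}{k!}\le ke^s\pi_N+\frac{ke^s}b+ku+k^2e^su^{-k}\theta.$$
The worst-case rejection probability of the scheme on $\mathcal C(u,b)$ is at least $\theta-o(1)$, uniformly over schemes. Let $N\to\infty$ and then $K\to\infty$. ∎

### B.6 Proof of Corollary 5.5

(a) The upper bound is Theorem 5.3(b) with $k=1$. For $b\ge20$ we have $s\le1.15$, so $1-s^2/2-2e^s/b>0.02$. Theorem 5.4 with $k=2$ then gives $R=\Omega(u^2)$.

(b) The upper bound is Theorem 5.3(a) with $k=\lceil s\rceil-1$ and any $\gamma\in(0,1]$ satisfying $(1+\gamma)k<s$. For the lower bound take $k=\lceil es\rceil$. Then $k!\ge e(k/e)^k\ge es^k$, so Theorem 5.4 gives $R=\Omega(u^k)$ for large $b$ and small $u$. ∎
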